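\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\inn}[2]{\langle#1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Dimension-Free Quantum Donsker-Varadhan Representation\\ and the Copy Complexity of Quantum Neural Entropy Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum Donsker-Varadhan representation (QDVR) of Shin, Lee, and Jeong expresses the entropy of an $n$-qubit state of rank $r$, up to error $\eps$, as a minimum over matrices of trace $2rn+r\log(1/\eps)$. We give a representation with trace $r\log(1+1/\eps)$, which is independent of $n$ and optimal up to a constant factor for small $\eps$. We then determine, up to logarithmic factors, the total number of copies needed to estimate the entropy through a quantum neural network, training included. For any network with $p$ Pauli rotations, $\widetilde O(r(p+r)/\eps+1/\eps^2)$ single-copy measurements estimate the entropy up to $O(\eps)$ plus twice the approximation error of the network. This bound involves neither the number of qubits nor the number of training steps. For $p\ge r\ge8$ we prove a matching worst-case lower bound against all adaptive single-copy protocols, both for entropy and for quantum mutual information. It rests on the fact that an accurate unitary $2k$-design, applied to a flat state of rank $r$ in large dimension, fools $\Omega(rk)$ adaptive measurements when $k\gg\log r$. With collective measurements the complexity is $\widetilde\Theta(\min\{p,r^2\}/\eps+1/\eps^2)$. All bounds concern copies, and not running time.
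\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
The total correlation between two quantum systems is measured by their quantum mutual information, a signed sum of three von Neumann entropies $S(\rho)=-\Tr(\rho\log\rho)$. To estimate it from copies of an unknown state, it is therefore enough to estimate entropy.

If all copies can be measured jointly and nothing is known about the state, this problem is solved. Following Refs.~\cite{AISW,BMW}, the upper bound of Chen, Gao, and Wang~\cite{CGW} and the lower bound of Wang~\cite{Wang} (see also Ref.~\cite{FOW}) show that the copy complexity in dimension $d$ is
\begin{equation}\label{eq:known}
\Theta\left(\frac{d^2}{\eps\log^2d\,\max\{1,\eps\log^2d\}}+\frac{\log^2d}{\eps^2}\right).
\end{equation}
For rank $r$, $\widetilde O(r^2/\eps+1/\eps^2)$ copies suffice. The situation is different if the copies are measured one at a time. Even for small rank, a power of $d$ is then unavoidable in general~\cite{CCHL}, and the available methods, adaptive tomography~\cite{CHLLS,FO} and spectrum estimation~\cite{BST,Liu}, use a number of copies exponential in the number $n$ of qubits.

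Quantum neural estimators~\cite{SLJ,GPSW} try to avoid this cost by searching only among the states that a parametrized circuit can describe. The quantum mutual information neural estimation (QMINE) of Shin, Lee, and Jeong~\cite{SLJ}, modeled on the classical estimator of Ref.~\cite{MINE}, minimizes a loss function supplied by their quantum Donsker-Varadhan representation (QDVR). The QDVR restricts the Gibbs variational principle to matrices of rank $r$ and trace $c\ge2rn+r\log(1/\eps)$, and it has since been applied in the same form~\cite{Ji}. The resulting number of copies is
\begin{equation}\label{eq:source}
O\left(\frac{r^2}{\eps^2}\Big(n^2+\log^2\frac1\eps\Big)\,n_{\rm params}\,n_{\rm train}\right),
\end{equation}
where $n_{\rm train}$ is the number of training steps. No bound on $n_{\rm train}$ is given, and the roles of $n_{\rm params}$ and $n_{\rm train}$ are left open in Ref.~\cite{SLJ}. The closest rigorous guarantee is due to Sreekumar, Goldfeld, and Wilde~\cite{SGW}. For measured relative entropies of pairs at bounded Thompson distance, they obtain $O(|\Theta|d/\eps^2)$ copies, where $|\Theta|$ is the number of allowed settings of the circuit.

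In this paper we improve the representation and then settle the copy complexity up to logarithms. First, we remove $n$ from the QDVR and reduce the trace to $r\log(1+1/\eps)$ (Theorem~\ref{thm:qdvr}). No representation of this form does better by more than a constant factor (Proposition~\ref{prop:trace}). One evaluation of the new loss costs $O(\eps^{-2}\log^2(r/\eps))$ copies.

Second, for a network with $p$ rotation angles and $r$ weights, we replace Eq.~\eqref{eq:source} by
\begin{equation}\label{eq:new}
\widetilde O\left(\frac{r(p+r)}{\eps}+\frac1{\eps^2}\right)
\end{equation}
single-copy measurements in total (Theorem~\ref{thm:upper}). The tilde hides powers of $\log((p+r)/\eps)$ and never hides $n$. Up to these logarithms, Eq.~\eqref{eq:new} is below the cost that Eq.~\eqref{eq:source} assigns to one training step. The estimator competes with the global minimum of the loss, and the network need not represent the state exactly.

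Third, we prove that Eq.~\eqref{eq:new} is optimal up to logarithms for $p\ge r\ge8$, among all adaptive single-copy protocols, whether variational or not (Theorem~\ref{thm:lower}). The lower bound applies to estimating the single number $S(\rho)$ or $I(A:B)$, so it does not follow from lower bounds for learning the state. For comparison, we show that a collective measurement removes the leading factor $r$ (Proposition~\ref{prop:coll}).

Section~\ref{sec:prelim} fixes the model and states the results we quote. The new representation is in Sec.~\ref{sec:qdvr}, the estimators are in Sec.~\ref{sec:main}, and the lower bounds are in Sec.~\ref{sec:lower}. Section~\ref{sec:conclusion} discusses what remains open. The longer proofs are in the Appendix.

\textbf{Note on related work.} Several of our tools are borrowed. Covering arguments for parametrized circuits appear in Refs.~\cite{Caro,Zhao}, and Ref.~\cite{Zhao} determines the cost of learning pure states of bounded gate complexity. Our measurement combines classical shadows~\cite{HKP} with the idea, from adaptive tomography~\cite{CHLLS,FO}, of projecting onto the small eigenvalues of a current estimate. For the class of all rank-$r$ states it gives only the known rate $\widetilde O(dr^2/\eps)$ for the first term. Obtaining a $1/\eps$ rate by bounding the variance by the excess loss is standard in statistical learning~\cite{BM}. The collective estimator follows the idea of universal coding~\cite{BC,HM}. In the lower bound, the treatment of Haar-random vectors is that of Ref.~\cite{CCHL}, and the truncation of a product to elementary symmetric polynomials is known from work on limited independence~\cite{GY}.

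\section{Preliminaries}\label{sec:prelim}
\subsection{Quantum Mutual Information and Measurement Models}
Logarithms are natural unless a base is shown. We write $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_1$ for the operator, Frobenius, and trace norms. Throughout, $d=2^n$, $2\le r\le d$, and $0<\eps\le1/2$. The set of density matrices of rank at most $r$ is $\cl D_r$, and the unknown state $\rho$ belongs to $\cl D_r$. We abbreviate
\[
\delta=\eps/r,\qquad L=\log(1+r/\eps).
\]
The quantum mutual information is $I(A:B)=S(\rho^A)+S(\rho^B)-S(\rho^{AB})$.

A \emph{single-copy protocol} measures one copy at a time, using an arbitrary POVM that may depend on all earlier outcomes. QMINE is such a protocol. A \emph{collective protocol} measures $\rho^{\otimes N}$ jointly.

We use the following form of classical shadows~\cite{HKP}. Apply a uniformly random Clifford unitary $C$ to a state $\tau$, measure in the computational basis with outcome $b$, and set $\hat\tau=(d+1)C^\dagger\proj bC-I$. Then $\E\hat\tau=\tau$, and $\Tr(X\hat\tau)$ has variance at most $3\|X\|_2^2$ for every Hermitian $X$. In particular,
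\begin{equation}\label{eq:shadow}
\E\big(\Tr X\hat\tau\big)^2\le4\|X\|_2^2.
\end{equation}

\subsection{Quantum Mutual Information Neural Estimator}
The loss function of QMINE is
\begin{equation}
g(T)=-c\Tr(\rho T)+\log\Tr e^{cT},\qquad T\in\cl D_r.
\end{equation}
The QDVR~\cite[Proposition~2]{SLJ} states that $|S(\rho)-\inf_Tg(T)|<\eps$ whenever $c\ge2rn+r\log(1/\eps)$. The analysis in Ref.~\cite{SLJ} charges $O(c^2/\eps^2)$ copies for each evaluation of $g$, which leads to Eq.~\eqref{eq:source}.

\subsection{Parametrized Quantum Circuits}\label{sec:pqc}
As in Ref.~\cite{SLJ}, a \emph{network} is a circuit $U(\theta)=\prod_{j=1}^pe^{-i\theta_jP_j/2}$ with fixed Pauli strings $P_1,\dots,P_p$. It \emph{represents} the states in
\begin{equation}
\cl T=\Big\{U(\theta)^\dagger\sum_{i=0}^{r-1}t_i\proj i\,U(\theta):\ \theta\in[0,2\pi]^p,\ t_i\ge0,\ \sum_it_i=1\Big\}\subseteq\cl D_r .
\end{equation}
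There are $m=p+r$ trainable parameters, and we put $\ell=\log(m/\eps)$.

The lower bounds use two facts about circuits. The first is that, for each $q$, there is a fixed network of $O(4^q)$ one- and two-qubit rotations that realizes every $q$-qubit unitary up to a phase. This follows from the decomposition of Ref.~\cite{SBM}, since a CNOT is a product of three Pauli rotations up to a phase.

The second concerns designs. Call a distribution $\cl E$ on $D\times D$ unitaries an \emph{accurate $2k$-design} if, for every state $\xi$ on $(\mathbb C^D)^{\otimes2k}$,
\begin{equation}\label{eq:design}
\big\|\E_{V\sim\cl E}V^{\otimes2k}\xi V^{\dagger\otimes2k}-\E_{V\sim\rm Haar}V^{\otimes2k}\xi V^{\dagger\otimes2k}\big\|_1\le D^{-5k}.
\end{equation}
By taking partial traces, the same bound holds for fewer than $2k$ factors. Chen \emph{et al.}~\cite[Theorem~1.5]{CHHLMT} prove that a Haar-random gate on a random pair among $\nu$ qubits has a $t$-th moment operator with spectral gap $\Omega(\nu^{-3})$, for all $t$ up to a constant times $2^{\nu/2}$. With $D=2^\nu$ and $M$ such gates, the left side of Eq.~\eqref{eq:design} is thus at most $D^ke^{-\Omega(M/\nu^3)}$. Hence, for large $D$ and $k\le D^{1/6}$, circuits with $O(\nu^4k)$ two-qubit gates form an accurate $2k$-design.

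\section{Dimension-Free Quantum Donsker-Varadhan Representation}\label{sec:qdvr}
The dimension enters $g$ because the $d-r$ zero eigenvalues of $T$ contribute to $\Tr e^{cT}$. For states of rank $r$ this contribution can be dropped. Given a Hermitian $H$ with eigenvalues $h_1\ge\dots\ge h_d$, define
\begin{equation}
f_r(H)=-\Tr(\rho H)+\log\sum_{i=1}^re^{h_i}.
\end{equation}

\begin{lemma}[Gibbs Principle at Bounded Rank]\label{lem:gibbs}
For every Hermitian $H$,
\[
\max_{\sigma\in\cl D_r}\big[S(\sigma)+\Tr(\sigma H)\big]=\log\sum_{i=1}^re^{h_i}.
\]
In particular, $S(\rho)\le f_r(H)$.
\end{lemma}

\begin{proof}
If $\sigma\in\cl D_r$ has eigenvalues $q_1\ge q_2\ge\cdots$, then $\Tr(\sigma H)\le\sum_{i\le r}q_ih_i$ by the trace inequality for Hermitian matrices. Jensen's inequality gives $\sum_{i\le r}q_i(h_i-\log q_i)\le\log\sum_{i\le r}e^{h_i}$. Both are equalities when $\sigma$ has weights proportional to $e^{h_i}$ on the first $r$ eigenvectors of $H$.
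\end{proof}

For $T\in\cl D_r$, let
\[
H_T=\log(I+T/\delta),\qquad \omega_T=\frac{T+\delta I}{1+\eps}.
\]
The $r$ largest eigenvalues of $e^{H_T}$ sum to $r+1/\delta=(1+\eps)/\delta$. Our loss function is
\begin{equation}\label{eq:G}
G(T)=f_r(H_T)=-\Tr(\rho H_T)+\log\frac{1+\eps}\delta=-\Tr(\rho\log\omega_T).
\end{equation}
The trace of $\omega_T$ can be exponentially large in $n$. What we use is that $\Tr(P\omega_T)\le1$ for every projector $P$ of rank at most $r$.

\begin{theorem}[Dimension-Free QDVR]\label{thm:qdvr}
Let $\rho\in\cl D_r$ and $c\ge r\log(1+1/\eps)$.
\begin{enumerate}
\item[(i)] For every $T\in\cl D_r$ we have $0\le H_T\le LI$ and $S(\rho)\le G(T)$. Moreover, $G(\rho)<S(\rho)+\eps$.
\item[(ii)] $S(\rho)\le\inf_{T\in\cl D_r}f_r(cT)<S(\rho)+\eps$.
\item[(iii)] For every network, $\min_{T\in\cl T}G(T)\le\min_{T\in\cl T}g(T)+\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
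(i) The bounds on $H_T$ follow from $0\le T\le I$, and $S(\rho)\le G(T)$ is Lemma~\ref{lem:gibbs}. Since $\omega_\rho$ commutes with $\rho$ and $\omega_\rho\ge\rho/(1+\eps)$, we have $G(\rho)\le S(\rho)+\log(1+\eps)$.

(ii) The first inequality is Lemma~\ref{lem:gibbs}. By concavity, $\Tr H_\rho\le r\log(1+1/(r\delta))\le c$. Choose a rank-$r$ projector $P$ whose range contains the support of $\rho$, and define $T\in\cl D_r$ by $cT=H_\rho+aP$ with $a=(c-\Tr H_\rho)/r\ge0$. Adding $aP$ changes the two terms of $f_r$ by $-a$ and $+a$. Hence $f_r(cT)=G(\rho)$.

(iii) Let $T\in\cl T$ have weights $t_i$, and put $Z=\sum_{i=0}^{r-1}e^{ct_i}$. By convexity, $Z\ge re^{c/r}\ge1/\delta$. Let $T'\in\cl T$ have the same angles as $T$ and weights $e^{ct_i}/Z$. Then $e^{cT}/Z\le T'+\delta I$, and the two sides commute. Therefore
\[
G(T')-\log(1+\eps)\le-\Tr\big(\rho\log(e^{cT}/Z)\big)=f_r(cT)\le g(T).\qedhere
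\]
\end{proof}

Part (ii) is the statement of the original QDVR with a trace that does not depend on $n$. Part (iii) shows that a network which is adequate for $g$ is also adequate for $G$. By part (i) and Hoeffding's inequality, measuring $O(L^2/\eps^2)$ copies in the eigenbasis of $T$ determines $G(T)$ within $\eps$, with probability $0.99$. The same holds for a parameter-shift derivative in $\theta_j$, which is half the difference of two values of $G$.

The next proposition shows that the trace cannot be reduced further, and that it was necessary to change the loss function.

\begin{proposition}[Optimality of the Trace]\label{prop:trace}
Let $c>0$, and let $\varphi:\cl D_r\to\mathbb R$ be any function such that
\[
\Big|S(\rho)-\inf_{T\in\cl D_r}\big[-c\Tr(\rho T)+\varphi(T)\big]\Big|\le\eps\quad\text{for all }\rho\in\cl D_r.
\]
Then $c\ge\lfloor r/2\rfloor\log\frac1{e^{2\eps}-1}$. If $\varphi(T)=\log\Tr e^{cT}$ and $d>r$, then $c\ge r\log\frac{d-r}{r(e^\eps-1)}$.
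\end{proposition}

\begin{proof}
The hypothesis gives $\varphi(T)\ge S(\sigma)+c\Tr(\sigma T)-\eps$ for all $\sigma\in\cl D_r$. By Lemma~\ref{lem:gibbs}, $\varphi(T)\ge\log\sum_{i=1}^re^{ct_i}-\eps$, where $t_1\ge t_2\ge\cdots$ are the eigenvalues of $T$. Thus $\inf_Tf_r(cT)\le S(\rho)+2\eps$ for all $\rho\in\cl D_r$.

Let $\rho$ be maximally mixed on a subspace of dimension $k\le r$, and put $a=(c/k)\sum_{i\le k}t_i\le c/k$. Then $c\Tr(\rho T)\le a$ and $\sum_{i\le k}e^{ct_i}\ge ke^a$. Every other $e^{ct_i}$ is at least $1$, so
\[
f_r(cT)-S(\rho)\ge\log\Big(1+\frac{r-k}ke^{-c/k}\Big),\qquad g(T)-S(\rho)\ge\log\Big(1+\frac{d-k}ke^{-c/k}\Big).
\]
Take $k=\lfloor r/2\rfloor$ in the first inequality and $k=r$ in the second.
\end{proof}

\section{Von Neumann Entropy Estimation with Quantum Neural Networks}\label{sec:main}
Fix a network. Its \emph{approximation error} is
\begin{equation}
\Delta=\min_{T\in\cl T}G(T)-S(\rho)\ge0 .
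\end{equation}
By Theorem~\ref{thm:qdvr}, $\Delta<\eps$ if the network represents $\rho$. In general, $\Delta$ exceeds the error of a perfectly trained QMINE by at most $\eps$. Our protocols do not need to know $\Delta$. We begin by making the search space finite.

\begin{lemma}\label{lem:net}
There is a finite set $\cl N\subseteq\cl T$, independent of $\rho$, such that $\log|\cl N|=O(m\ell)$ and $\min_{T\in\cl N}G(T)\le S(\rho)+\Delta+\eps$.
\end{lemma}

\begin{proof}
We have $\|U(\theta)-U(\theta')\|\le\frac12\sum_j|\theta_j-\theta_j'|$. Changing the angles therefore changes $H_T$ by at most $L\sum_j|\theta_j-\theta'_j|$ in operator norm. Changing the weights changes it by at most $\max_i|t_i-t_i'|/\delta$. Round the angles down to multiples of $\eps/(2pL)$. Round each weight up or down to a multiple of $1/\lceil2r/\eps^2\rceil$, keeping the sum equal to $1$. Then $H_T$, and hence $G(T)$, changes by at most $\eps$. The number of rounded points is at most $O(pL/\eps)^p\,O(r/\eps^2)^r$.
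\end{proof}

\subsection{Single-Copy Measurements}
Since $\|H_T\|_2^2\le rL^2$, ordinary classical shadows evaluate $G$ on all of $\cl N$ with $\widetilde O(rm/\eps^2)$ copies. To reach the rate $1/\eps$, we estimate differences of losses by a measurement whose variance decreases as training proceeds. Write
\[
F(T)=G(T)-S(\rho)+2\eps\ge2\eps .
\]

\begin{lemma}\label{lem:curv}
For every $T\in\cl D_r$, $\|\sqrt\rho-\sqrt T\|_2^2\le2F(T)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:curv}.
\end{proof}

\begin{lemma}[Variance Reduction]\label{lem:var}
Let $J=\lceil\log_2(1/\eps)\rceil$ and $v=160(J+1)(L+2)^2r$. For every $\sigma\in\cl D_r$ there is a measurement on one copy of $\rho$ with the following property. For every $T\in\cl D_r$, one can compute from the outcome a real number $Y_T$ such that
\[
\E Y_T=G(T)-G(\sigma),\qquad \E Y_T^2\le v\big(F(T)+F(\sigma)\big).
\]
\end{lemma}

\begin{proof}
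See Appendix~\ref{app:var}.
\end{proof}

The measurement consists of a two-outcome test in the eigenbasis of $\sigma$, followed by a random Clifford measurement. For $\sigma\in\cl T$, the change of basis is performed by the network itself.

\begin{theorem}[Total Copy Complexity]\label{thm:upper}
For every network there is a single-copy protocol that uses
\[
O\left(\frac{rm}{\eps}\,\ell^4\log\ell+\frac{L^2}{\eps^2}\right)
\]
copies in $O(\log\ell)$ adaptive rounds and has the following guarantee for every $\rho\in\cl D_r$. With probability at least $0.9$, it outputs $\widehat T\in\cl T$ and $\widehat S$ such that $G(\widehat T)\le S(\rho)+\Delta+\sqrt{\eps\Delta}+3\eps$ and
\begin{equation}\label{eq:oracle}
-\eps\le\widehat S-S(\rho)\le\Delta+\sqrt{\eps\Delta}+4\eps .
\end{equation}
\end{theorem}

\begin{proof}
Let $K=\lceil\log_2\log_2(L/\eps)\rceil+2$, and start from any $\sigma_0\in\cl N$. In round $k=0,\dots,K-1$, apply the measurement of Lemma~\ref{lem:var} for $\sigma=\sigma_k$ to $O(\log(K|\cl N|))$ groups of $\lceil64v/\eps\rceil$ fresh copies. For each $T\in\cl N$, let $\widehat Y_T$ be the median of the group averages of $Y_T$. Let $\sigma_{k+1}$ minimize $\widehat Y_T$ over $\cl N$. Finally, set $\widehat T=\sigma_K$, and use $O(L^2/\eps^2)$ further copies to obtain an estimate $\widehat S$ that is within $\eps$ of $G(\widehat T)$ with probability $0.99$. The number of copies is as stated, because $K=O(\log\ell)$, $v=O(r\ell^3)$, and $\log|\cl N|=O(m\ell)$.

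Condition on the rounds before round $k$. By Chebyshev's inequality, each group average is within $\frac14\sqrt{\eps(F(T)+F(\sigma_k))}$ of its mean with probability at least $3/4$. Hoeffding's inequality for the median and a union bound show that, with probability at least $0.95$,
\begin{equation}\label{eq:good}
\big|\widehat Y_T-G(T)+G(\sigma_k)\big|\le\tfrac14\sqrt{\eps\big(F(T)+F(\sigma_k)\big)}
\end{equation}
holds in every round and for every $T\in\cl N$. Assume that it does.

Put $F_*=\min_{\cl N}F$ and $z_k=F(\sigma_k)-F_*$. Apply Eq.~\eqref{eq:good} to $\sigma_{k+1}$ and to a minimizer of $F$ on $\cl N$. This gives
\[
z_{k+1}\le\tfrac12\sqrt{\eps(z_{k+1}+z_k+2F_*)}\le\sqrt{\eps\max\{z_{k+1},z_k,F_*\}}.
\]
If the maximum were $z_{k+1}$, we would get $z_{k+1}\le\eps<F_*$, a contradiction. Hence
\begin{equation}\label{eq:rec}
z_{k+1}\le\sqrt{\eps\max\{z_k,F_*\}}.
\end{equation}
Since $F_*\ge2\eps$, the numbers $w_k=\max\{1,z_k/F_*\}$ satisfy $w_{k+1}\le\max\{1,\sqrt{w_k/2}\}$. Also $z_0\le L$ by Eq.~\eqref{eq:G}, so $w_0\le L/\eps$. It follows that $w_{K-2}\le2$ and $w_{K-1}=1$. Equation~\eqref{eq:rec} now gives $z_K\le\sqrt{\eps F_*}$. By Lemma~\ref{lem:net}, $F_*\le\Delta+3\eps$, and so
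\[
0\le G(\widehat T)-S(\rho)\le\Delta+\eps+\sqrt{\eps(\Delta+3\eps)}\le\Delta+\sqrt{\eps\Delta}+3\eps .
\]
Adding the error of the final evaluation proves Eq.~\eqref{eq:oracle}.
\end{proof}

\subsection{Estimating Quantum Mutual Information}
\begin{corollary}\label{cor:qmi}
Suppose that $\rho^A$, $\rho^B$, and $\rho^{AB}$ each come with a rank bound of at most $r$ and a network of at most $m$ parameters. Let $\Delta_A$, $\Delta_B$, and $\Delta_{AB}$ be the approximation errors. Then $\widetilde O(rm/\eps+1/\eps^2)$ single-copy measurements estimate $I(A:B)$ within $2(\Delta_A+\Delta_B+\Delta_{AB})+11\eps$, with probability at least $0.7$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} to the three states. The right side of Eq.~\eqref{eq:oracle} is at most $2\Delta+5\eps$.
\end{proof}

\subsection{Collective Measurements}
With a joint measurement, the same representation gives an estimator that has no training stage.

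\begin{proposition}\label{prop:coll}
For every network, a collective measurement on $N=O(m\ell/\eps+L^2/\eps^2)$ copies of any $\rho\in\cl D_r$ returns $\widehat S$ such that $-2\eps\le\widehat S-S(\rho)\le\Delta+3\eps$ with probability at least $0.9$.
\end{proposition}

\begin{proof}
Measure the observable $-\frac1N\log\Xi$, where $\Xi=|\cl N|^{-1}\sum_{T\in\cl N}\omega_T^{\otimes N}$. Write $S=S(\rho)$, let $\lambda_i$ be the nonzero eigenvalues of $\rho$, and let $P$ be its support projector. Note that $\Tr(P^{\otimes N}\Xi)\le1$.

Let $\Pi$ project onto the outcomes below $S-2\eps$, so that $\Pi\le e^{N(S-2\eps)}\Xi$. Let $R$ be the spectral projector of $\rho^{\otimes N}$ for the interval $(0,e^{-N(S-\eps)}]$. Concavity of $(1+\log x)^2$ on $x\ge1$ gives $\sum_i\lambda_i\log^2\lambda_i\le(1+\log r)^2$. By Chebyshev's inequality,
\[
\Tr(\rho^{\otimes N}\Pi)\le\Tr\big(\rho^{\otimes N}(I-R)\big)+e^{-N(S-\eps)}\Tr(P^{\otimes N}\Pi)\le\frac{(1+\log r)^2}{N\eps^2}+e^{-N\eps}.
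\]

Next, let $T$ minimize $G$ on $\cl N$, and let $\Pi'$ project onto the outcomes above $G(T)+2\eps$. Let $R'$ be the spectral projector of $\omega_T^{\otimes N}$ for the eigenvalues that are at least $e^{-N(G(T)+\eps)}$. Then $R'\le e^{N(G(T)+\eps)}|\cl N|\,\Xi$, so $\|\Pi'R'\|^2=\|\Pi'R'\Pi'\|\le|\cl N|e^{-N\eps}$. The observable $-\log\omega_T$ has mean $G(T)$ and a spectrum of width at most $L$, so $\Tr(\rho^{\otimes N}(I-R'))\le L^2/(N\eps^2)$. By the triangle inequality,
\[
\sqrt{\Tr(\rho^{\otimes N}\Pi')}=\big\|\Pi'\sqrt{\rho^{\otimes N}}\big\|_2\le\sqrt{|\cl N|e^{-N\eps}}+\frac{L}{\eps\sqrt N}.
\]
Both probabilities are below $0.05$ for a suitable $N$ of the stated order. Lemma~\ref{lem:net} completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We now show that the product of the rank and the number of parameters in Theorem~\ref{thm:upper} is necessary.

\subsection{Rank Analysis}
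By definition, a $2k$-design imitates a Haar-random unitary on $2k$ copies. On mixed states measured one at a time it does so for longer, by a factor proportional to the rank. For a $D\times D$ unitary $V$ and a set $Z$ of basis labels, let
\[
\tau_Z(V)=\frac1{|Z|}\sum_{x\in Z}V\proj xV^\dagger .
\]

\begin{proposition}\label{prop:design}
There is an absolute constant $D_0$ such that the following holds. Let $s,k,N,D$ be positive integers with $N\le sk/60$ and $D\ge\max\{D_0,(sk)^6\}$. Let $Z_1,\dots,Z_N\subseteq\{0,\dots,2s-1\}$ each have at least $s$ elements, and let $V$ be drawn from an accurate $2k$-design. Then, for every single-copy protocol, the distributions of its outcomes on the inputs $\bigotimes_{u=1}^N\tau_{Z_u}(V)$ and $(I/D)^{\otimes N}$ are at total variation distance at most
\[
5N2^{-k}+3D^{-1/6}.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:design}.
\end{proof}

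\subsection{Number of Trainable Parameters}
\begin{theorem}[Single-Copy Lower Bound]\label{thm:lower}
There is an absolute constant $C$ such that, for all $8\le r\le p$, $n\ge C\log p$, and $\eps\le1/24$, some $n$-qubit network of $p$ one- and two-qubit rotations has the following property. Every single-copy protocol that estimates $S(\rho)$ within $\eps$, with probability at least $2/3$ for every $\rho\in\cl T$, uses
\[
\Omega\left(\frac{rp}{\eps\log^6p}+\frac1{\eps^2}\right)
\]
copies. The same bound holds for estimating $I(A:B)$, where $A$ is one qubit, even if both marginals are also promised to be represented by known networks of rank at most $r$ with at most $p$ rotations.
\end{theorem}

\begin{proof}
Write basis vectors as $\ket x\ket f\ket b$, with label $4x+2f+b$. The last qubit is $A$, the qubit $f$ is a flag, and $B$ consists of all qubits except $A$.

Every network represents $(1-q)\proj0+q\proj3$ at $\theta=0$. Both the entropy and the mutual information of this state equal the binary entropy of $q$. Their values at $q=1/8$ and $q=1/8+3\eps$ differ by more than $2\eps$, whereas the relative entropy of the two states is $O(\eps^2)$. By Pinsker's inequality, $\Omega(1/\eps^2)$ copies are needed, even for collective protocols. This proves the theorem for bounded $p$, so assume from now on that $p$ is sufficiently large.

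\emph{The network.} Let $\nu=\lceil12\log_2p\rceil$ and $D=2^\nu$. We use $\nu$ qubits for $x$ and leave any further qubits in $\ket0$. A two-qubit gate on $x$, controlled by the flag, is a three-qubit gate. By Sec.~\ref{sec:pqc}, a fixed block of $O(\nu^2)$ rotations, with one three-qubit network for each pair of qubits of $x$, realizes any such controlled gate. Repeating this block $O(\nu^4k)$ times realizes controlled-$V^\dagger$ for every $V$ in an accurate $2k$-design $\cl E$. With $p$ rotations we can therefore take $k=\Theta(p/\log^6p)$, with $k\le p$. Unused angles are set to zero.

\emph{The states.} Put $s=\lfloor r/8\rfloor$ and $\eta=4\eps$. For $b\in\{0,1\}$, let $Z(0,b)=\{0,\dots,2s-1\}$ and $Z(1,b)=\{bs,\dots,bs+s-1\}$. For $i\in\{0,1\}$ and $V\sim\cl E$, define
\[
\rho_i(V)=(1-\eta)\proj0+\frac\eta2\sum_{b=0}^1\tau_{Z(i,b)}(V)\otimes\proj1\otimes\proj b .
\]
This state is obtained by applying controlled-$V$ to a diagonal state with labels below $8s\le r$, so it lies in $\cl T$. The network does not act on $A$, so it also represents the marginal on $B$. The marginal on $A$ is diagonal. The two states $\rho_0(V)$ and $\rho_1(V)$ have the same marginals, and $S(\rho_0(V))-S(\rho_1(V))=\eta\log2>2\eps$. Their mutual informations therefore differ by the same amount. None of these quantities depends on $V$. An estimator of either one thus determines $i$ with probability at least $2/3$, and its outcome distributions for $i=0$ and $i=1$ are at total variation distance at least $1/3$.

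\emph{The number of copies.} Suppose that the protocol uses $N$ copies, and put $N_0=\lfloor sk/60\rfloor$. Regard each copy as drawn independently from the three components of the mixture $\rho_i(V)$. The distribution of these choices does not depend on $i$ or $V$. By Markov's inequality, more than $N_0$ copies have flag $1$ with probability at most $\eta N/N_0$. Condition on any sequence of choices for which this does not happen. The protocol then reduces to a single-copy protocol, the same for both values of $i$, on at most $N_0$ states $\tau_{Z(i,b)}(V)$. Since $D\ge p^{12}\ge(sk)^6$, Proposition~\ref{prop:design} applies for each $i$. We conclude that
\[
\frac13\le\frac{\eta N}{N_0}+10N_02^{-k}+6D^{-1/6}.
\]
Because $N_0\le p^2$, the last two terms sum to at most $1/6$ for large $p$. Hence $N\ge N_0/(6\eta)=\Omega(rp/(\eps\log^6p))$.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $8\le r\le p$, and let $\eps$ be below a sufficiently small absolute constant. In the worst case over $n$ and over networks with $p$ rotations, the number of copies needed to estimate the entropy of a represented state within $\eps$ is
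\[
\widetilde\Theta\left(\frac{rp}\eps+\frac1{\eps^2}\right)\ \text{for single-copy protocols},\qquad
\widetilde\Theta\left(\frac{\min\{p,r^2\}}\eps+\frac1{\eps^2}\right)\ \text{for collective protocols}.
\]
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:upper}, applied with $\eps/6$, and Theorem~\ref{thm:lower}. The collective upper bound is the smaller of Proposition~\ref{prop:coll} and the bound $O(r^2/\eps+\log^2r/\eps^2)$ of Ref.~\cite{BMW}. The latter holds with the rank in place of the dimension because the outcome of weak Schur sampling depends only on the nonzero eigenvalues. For the collective lower bound, Sec.~\ref{sec:pqc} provides a network that represents all states of some dimension $d'=\Theta(\min\{r,\sqrt p\})$. Apply Eq.~\eqref{eq:known} in dimension $d'$~\cite[Theorem~1.2]{Wang}, together with the $\Omega(1/\eps^2)$ bound proved above.
\end{proof}

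\section{Conclusions}\label{sec:conclusion}
Restricting the partition function to $r$ eigenvalues gives a quantum Donsker-Varadhan representation that is independent of the dimension and has trace of the optimal order. With it, a network of $p\ge r$ rotations can be trained and evaluated on $\widetilde O(rp/\eps+1/\eps^2)$ single copies, and in the worst case no single-copy protocol does better by more than logarithmic factors. For the questions raised in Ref.~\cite{SLJ}, this means that the factor $n_{\rm train}$ can be removed from the copy count and the factor $n_{\rm params}$ cannot. The hoped-for bound ${\rm poly}(r,1/\eps)$ holds whenever a known network of that size has approximation error $O(\eps)$.

Theorem~\ref{thm:upper} minimizes over $\cl N$ by exhaustive classical search. We make no claim about running time, gradient descent, or barren plateaus. The lower bound is for a particular network, and special networks may need fewer copies. The exact logarithmic factors and the regime $p\ll r$ remain open.

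\appendix
\section{Proof of Lemma~\ref{lem:curv}}\label{app:curv}
Let $\rho=\sum_i\lambda_i\proj{u_i}$ with $\lambda_i>0$, and let $P$ be its support projector. Write $\omega=\omega_T=\sum_b\omega_b\proj{w_b}$. Using $\log x\ge2(1-x^{-1/2})$, we obtain
\begin{align*}
G(T)-S(\rho)&=\sum_{i,b}|\inn{u_i}{w_b}|^2\lambda_i\log\frac{\lambda_i}{\omega_b}\ge2-2\Tr(\sqrt\rho\sqrt\omega)\\
&=\|\sqrt\rho-\sqrt\omega P\|_2^2+1-\Tr(P\omega).
\end{align*}
Since $\Tr P\le r$, we have $1-\Tr(P\omega)\ge\Tr((I-P)T)/(1+\eps)$. The matrices $\omega$ and $T$ commute, so $(\sqrt\omega-\sqrt T)^2\le|\omega-T|\le\delta I+\eps T$. This gives $\|(\sqrt\omega-\sqrt T)P\|_2^2\le2\eps$. Therefore
\begin{align*}
\|\sqrt\rho-\sqrt T\|_2^2&=\|\sqrt\rho-\sqrt TP\|_2^2+\Tr\big((I-P)T\big)\\
&\le2\|\sqrt\rho-\sqrt\omega P\|_2^2+4\eps+2\big(1-\Tr(P\omega)\big)\le2F(T).\qquad\square
\end{align*}

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}
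\emph{The measurement.} Let $Q_0=I$ and $Q_{J+1}=0$. For $1\le j\le J$, let $Q_j$ be the spectral projector of $\sigma$ for the interval $[0,2^{-j}/r]$. Put $\Pi_j=Q_j-Q_{j+1}$. For $0\le j\le J$,
\begin{equation}\label{eq:buckets}
\Tr(\sigma Q_j)\le2^{-j},\qquad 2^{-j}\Pi_j\le2r(\sigma+\delta I)\Pi_j .
\end{equation}
The first inequality holds because $\sigma$ has trace $1$ and at most $r$ nonzero eigenvalues. The second follows from the definition of $Q_{j+1}$ if $j<J$, and from $2^{-J}\le r\delta$ if $j=J$.

Choose $j\in\{0,\dots,J\}$ uniformly and perform the projective measurement $\{Q_j,I-Q_j\}$. If the outcome is $Q_j$, take a classical shadow $\hat\tau$ of the resulting state $Q_j\rho Q_j/\Tr(\rho Q_j)$. This procedure does not depend on $T$.

Given $T$, put $X=H_\sigma-H_T$ and $X_j=Q_jXQ_j-Q_{j+1}XQ_{j+1}$. Define $Y_T=(J+1)\Tr(X_j\hat\tau)$ if the outcome was $Q_j$, and $Y_T=0$ otherwise. Since $X_j=Q_jX_jQ_j$ and $\sum_jX_j=X$, we have $\E Y_T=\Tr(\rho X)=G(T)-G(\sigma)$. By Eq.~\eqref{eq:shadow},
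\begin{equation}\label{eq:second}
\E Y_T^2\le4(J+1)\sum_j\Tr(\rho Q_j)\|X_j\|_2^2 .
\end{equation}

\emph{The second moment.} The matrix $X_j$ is the sum of the blocks $\Pi_aX\Pi_b$ with $\min\{a,b\}=j$. Hence $\|X_j\|_2^2\le2\Tr(\Pi_jX^2)$ and $\sum_j\|X_j\|_2^2=\|X\|_2^2$. Since $H_\sigma$ and $H_T$ are positive, $\|X\|_2^2\le\|H_\sigma\|_2^2+\|H_T\|_2^2\le2rL^2$. By Eq.~\eqref{eq:buckets} and Lemma~\ref{lem:curv},
\[
\Tr(\rho Q_j)=\|Q_j\sqrt\rho\|_2^2\le2\Tr(\sigma Q_j)+2\|\sqrt\rho-\sqrt\sigma\|_2^2\le2\cdot2^{-j}+4F(\sigma).
\]
Using the second inequality of Eq.~\eqref{eq:buckets}, we get
\begin{equation}\label{eq:sum}
\sum_j\Tr(\rho Q_j)\|X_j\|_2^2\le8r\Tr\big((\sigma+\delta I)X^2\big)+8rL^2F(\sigma).
\end{equation}

We bound the remaining trace by expanding in two eigenbases, in the manner of Nussbaum and Szko\l a~\cite{NS}. Let $\sigma=\sum_a\sigma_a\proj{u_a}$ and $T=\sum_bt_b\proj{w_b}$ in complete orthonormal bases. Then
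\[
\Tr\big((\sigma+\delta I)X^2\big)=\sum_{a,b}(\sigma_a+\delta)|\bra{w_b}X\ket{u_a}|^2=\sum_{a,b}|\inn{w_b}{u_a}|^2(\sigma_a+\delta)\log^2\frac{\sigma_a+\delta}{t_b+\delta}.
\]
For $x,y\in[\delta,1+\delta]$, the number $h=|\log(x/y)|$ is at most $L$, and
\[
|\sqrt x-\sqrt y|\ge\sqrt x\,(1-e^{-h/2})\ge\frac{\sqrt x\,h}{2+h}.
\]
Thus $x\log^2(x/y)\le(L+2)^2(\sqrt x-\sqrt y)^2$. Also $|\sqrt{\sigma_a+\delta}-\sqrt{t_b+\delta}|\le|\sqrt{\sigma_a}-\sqrt{t_b}|$. With Lemma~\ref{lem:curv} and the triangle inequality, this yields
\[
\Tr\big((\sigma+\delta I)X^2\big)\le(L+2)^2\|\sqrt\sigma-\sqrt T\|_2^2\le4(L+2)^2\big(F(\sigma)+F(T)\big).
\]
The right side of Eq.~\eqref{eq:sum} is therefore at most $40r(L+2)^2(F(\sigma)+F(T))$. Substituting into Eq.~\eqref{eq:second} proves the lemma. $\square$

\section{Proof of Proposition~\ref{prop:design}}\label{app:design}
We may fix the internal randomness of the protocol and refine its POVMs to rank one. The measurement in round $u$ is then described by a probability measure $\mu_u$ on outcomes, each carrying a unit vector $\psi$, such that $\E_{\mu_u}\proj\psi=I/D$. The measure $\mu_u$ depends on the earlier outcomes. On a state $\tau$, the outcome has density $D\bra\psi\tau\ket\psi$ with respect to $\mu_u$.

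Let $\mathbb P_0$ be the distribution of all outcomes on the input $(I/D)^{\otimes N}$, and let $\E_0$ be its expectation. For fixed $V$, the likelihood ratio with respect to $\mathbb P_0$ is
\[
\Lambda=\prod_{u=1}^N(1+X_u),\qquad X_u=D\bra{\psi_u}\tau_{Z_u}(V)\ket{\psi_u}-1\in[-1,D].
\]
Under $\mathbb P_0$, and given the past, $X_u$ has mean zero and $|X_u|\le2+X_u$ has mean at most $2$. Write $\mathbb P_{\cl E}$ and $\mathbb P_{\rm Haar}$ for the outcome distributions when $V$ is drawn from the design $\cl E$ and from the Haar measure. We always take $D_0$ sufficiently large.

\emph{Step 1: $\mathbb P_{\rm Haar}$ is close to $\mathbb P_0$.} First replace the vectors $V\ket x$, $0\le x<2s$, by independent uniformly random unit vectors $\phi_x$. The likelihood ratio is then an average, over $x_u\in Z_u$, of $\E_\phi\prod_uD|\inn{\psi_u}{\phi_{x_u}}|^2$. This expectation factors over the distinct values of $x_u$. A value that occurs in a set $M$ of $a$ rounds contributes
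\[
\frac{D^a\operatorname{per}\big(\inn{\psi_u}{\psi_w}\big)_{u,w\in M}}{D(D+1)\cdots(D+a-1)}\ge e^{-a^2/D}.
\]
Here we used Marcus's inequality~\cite{Marcus}: the permanent of a positive semidefinite matrix is at least the product of its diagonal entries. The likelihood ratio is thus at least $1-N^2/D$ everywhere, so the distance from $\mathbb P_0$ is at most $N^2/D$.

Let $\Phi$ be the matrix with columns $\phi_x$, and let $\Gamma=\Phi^\dagger\Phi$. By unitary invariance, the isometry $W=\Phi\Gamma^{-1/2}$ is distributed as the first $2s$ columns of a Haar-random unitary. We have $\|\Phi-W\|_2=\|\Gamma^{1/2}-I\|_2\le\|\Gamma-I\|_2$ and $\E\|\Gamma-I\|_2^2\le4s^2/D$. Replacing $\Phi$ by $W$ changes each of the $N$ input states by at most $\|\Phi-W\|_2$ in trace distance. Since $N,s\le D^{1/6}$,
\begin{equation}\label{eq:haar}
d_{\rm TV}(\mathbb P_{\rm Haar},\mathbb P_0)\le\frac{N^2}D+\frac{2sN}{\sqrt D}\le3D^{-1/6}.
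\end{equation}

\emph{Step 2: a tail bound for one measurement.} Fix a measure $\mu$ as above and a set $Z$ of size $z\ge s$. Put $\chi(V)=\E_{\psi\sim\mu}(D\bra\psi\tau_Z(V)\ket\psi-1)^2$. We claim that, for an absolute constant $\kappa_1>0$,
\begin{equation}\label{eq:tail}
\Pr_{V\sim\rm Haar}\big[\chi(V)>5/s\big]\le\beta:=e^{-\kappa_1\sqrt D}.
\end{equation}
We use concentration on the unitary group~\cite[Theorem~5.17]{Meckes}: a function that is $\lambda$-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $e^{-\kappa_0Dt^2/\lambda^2}$, where $\kappa_0>0$ is absolute.

Let $P_Z=\sum_{x\in Z}\proj x$ and $y=\sqrt{D/z}\,\|P_ZV^\dagger\psi\|$, so that $\chi=\E_\psi(y^2-1)^2$. For fixed $\psi$, the variable $zy^2/D$ has the ${\rm Beta}(z,D-z)$ distribution. Hence $\E_Vy^2=1$ and $\E_V(y^2-1)^2\le1/z$. Put $a=D^{1/4}$ and
\[
\Psi(V)=\Big(\E_\psi\big(\min\{y,a\}^2-1\big)^2\Big)^{1/2}.
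\]
Then $\chi\le\Psi^2+D^2\mu\{y>a\}$ and $\E_V\Psi\le z^{-1/2}$. The map $y\mapsto\min\{y,a\}^2$ is $2a$-Lipschitz on $y\ge0$, and $\E_\psi\proj\psi=I/D$. Therefore
\[
|\Psi(V)-\Psi(V')|\le2a\Big(\frac Dz\,\E_\psi\|(V-V')^\dagger\psi\|^2\Big)^{1/2}=\frac{2a}{\sqrt z}\|V-V'\|_2 .
\]
It follows that $\Pr[\Psi^2>4/z]\le e^{-\kappa_0\sqrt D/4}$. For fixed $\psi$, the function $y$ is $\sqrt D$-Lipschitz in $V$ and has mean at most $1$, so $\Pr[y>a]\le e^{-\kappa_0(a-1)^2}$. By Markov's inequality, $D^2\mu\{y>a\}>1/z$ has probability at most $D^3e^{-\kappa_0(a-1)^2}$. The two estimates together prove Eq.~\eqref{eq:tail}.

\emph{Step 3: elementary symmetric polynomials.} Let $e_j(u)$ be the elementary symmetric polynomial of degree $j$ in $X_1,\dots,X_u$. Thus $e_0(u)=1$, $e_j(0)=0$ for $j\ge1$, and
\[
e_j(u)=e_j(u-1)+X_ue_{j-1}(u-1).
\]
Also $|e_j(u)|\le(ND)^j\le D^{2j}$. Put $b_j(u)=\E_{\rm Haar}\E_0\,e_j(u)^2$. When the recursion is squared, the cross term has mean zero. The conditional second moment of $X_u$ is the quantity $\chi(V)\le D^2$ for $\mu=\mu_u$ and $Z=Z_u$. Under $\mathbb P_0$ the earlier outcomes, and hence $\mu_u$, are independent of $V$, so Eq.~\eqref{eq:tail} applies. For $1\le j\le k$ we obtain
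\[
b_j(u)\le b_j(u-1)+\frac5s\,b_{j-1}(u-1)+\beta D^{4k}.
\]
Induction on $u$, with Pascal's rule, gives
\[
b_j(u)\le\binom uj\Big(\frac5s\Big)^j+\beta D^{4k}\sum_{i=0}^{j-1}\binom u{i+1}\Big(\frac5s\Big)^i .
\]
For $j=k$ and $u\le N\le sk/60$, the first term is at most $(5eN/(sk))^k\le4^{-k}$. The second is at most $\beta D^{4k}k(5N)^k$, which is also at most $4^{-k}$ because $k,N\le D^{1/6}$ and $D\ge D_0$. Hence $b_k(u)\le2\cdot4^{-k}$.

\emph{Step 4: passing to the design.} Fix the outcomes. Then $X_u$ is the expectation of the observable $D\proj{\psi_u}-I$, of norm at most $D$, in the state $\tau_{Z_u}(V)$. By Eq.~\eqref{eq:design}, a monomial of degree $j\le2k$ in the $X_u$ has expectations under $\cl E$ and under the Haar measure that differ by at most $D^{j-5k}$. The polynomials $e_k(u)^2$ and $\Lambda_{\le k}=\sum_{j\le k}e_j(N)$ are each a sum of at most $D^{2k}$ such monomials. For each of them, the two expectations therefore differ by at most $D^{-k}\le4^{-k}$. In particular, $\E_V\E_0\,e_k(u)^2\le3\cdot4^{-k}$ for both distributions of $V$.

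Expand $\Lambda$ as a sum over subsets of $\{1,\dots,N\}$, and group the subsets with more than $k$ elements by their $(k+1)$-st smallest element. This gives
\[
\Lambda-\Lambda_{\le k}=\sum_{u=1}^Ne_k(u-1)\,X_u\prod_{w>u}(1+X_w).
\]
The last product is nonnegative, and under $\mathbb P_0$ it has conditional mean $1$ given the first $u$ outcomes. For both distributions of $V$, it follows that
\[
\E_V\E_0|\Lambda-\Lambda_{\le k}|\le2\sum_{u=1}^N\E_V\E_0|e_k(u-1)|\le2\sqrt3\,N2^{-k}\le4N2^{-k}.
\]
Consequently,
\[
d_{\rm TV}(\mathbb P_{\cl E},\mathbb P_{\rm Haar})=\tfrac12\E_0\big|\E_{\cl E}\Lambda-\E_{\rm Haar}\Lambda\big|\le\tfrac12\big(8N2^{-k}+4^{-k}\big)\le5N2^{-k}.
\]
Together with Eq.~\eqref{eq:haar}, this proves the proposition. $\square$

\end{document}
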